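\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\TT}{^\top}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}

\begin{document}

\title{A short proof of the variance bound in network disturbance models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the network disturbance model, one parameter~$\rho$ governs the dependence between
the errors at adjacent vertices. Barbour and Reinert gave a lower bound for the variance
of unbiased estimators of~$\rho$, which stays away from zero in dense networks of any
size. We prove their bound, with the same constant and in the same generality, from a
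one-dimensional Gaussian integral and the Cauchy--Schwarz inequality, using the two-point
method of Hammersley, Chapman and Robbins. Neither the likelihood nor the mean of the
estimator is differentiated, and no moments of quadratic forms are needed. The same
calculation applies to biased estimators and to the network effects model.
\end{abstract}

\noindent{\bf Keywords:} Network disturbance, dense networks, variance lower bound.

\medskip\noindent{\bf Subject classification:} 62F10; 62J05, 91D30

\section{Introduction}

Consider a Gaussian linear regression
\begin{equation}\label{regression}
   \by \ =\ X\beta + \beps,
\end{equation}
with one observation at each of the $n$ vertices of a graph, a known $n\times m$ design
matrix~$X$, and an unknown vector~$\beta$. In the {\it network disturbance model\/}
\cite{doreian,ord}, the errors solve
\begin{equation}\label{errors}
   K_\rho\beps \ =\ \bnu, \qquad K_\rho \ :=\ I-\rho W,
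\end{equation}
where the components of~$\bnu$ are independent $\mathcal N(0,\sigma^2)$ variables.
The known matrix~$W$ places non-negative weights on the edges of the graph, and the
problem is to estimate~$\rho$.

This is hard when the graph has many edges. The bias of maximum likelihood in such
graphs is studied in \cite{mizruchi} and~\cite{smith}. For related models, the loss of
accuracy caused by large degrees is analyzed in \cite{lee} and~\cite{hayes}. Barbour and
Reinert \cite[(3.7)]{BR} showed that the difficulty lies in the model itself. Their main
result is that every unbiased estimator~$T$ of~$\rho$ satisfies
\begin{equation}\label{main}
   \var_{\rho_0} T \ \ge\ \gamma_{\rho_0}^2 \ :=\
   \frac1{\Tr\{Z_{\rho_0}^2+Z_{\rho_0}Z_{\rho_0}\TT\}},
   \qquad\mbox{where}\quad Z_\rho \ :=\ WK_\rho^{-1}.
\end{equation}

Their proof, the only earlier one that we know for this model, has three parts.
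First, the log-likelihood is differentiated, with $\log\det K_\rho$ handled through the
eigenvalues of~$W$. Next, the variance of the resulting quadratic form is found from
Gaussian fourth moments. Finally, the Cram\'er--Rao theorem is quoted. That theorem
combines Cauchy--Schwarz with differentiation of $\ex_\rho T$ under the integral sign,
a step that needs its own justification for a general~$T$; see \cite[Chapter~2]{LC}.
The first two parts can be replaced by a reference to the Slepian--Bangs formula for
Gaussian Fisher information (see \cite{delmas}), but the usual proof of that formula
consists of the same two calculations.

The proof given here keeps the use of Cauchy--Schwarz, and replaces the other steps by
the diagonalization of one symmetric matrix and the evaluation of one scalar integral.
The point is to compare only two values of~$\rho$. There are then coordinates that are
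independent under both laws, and the second moment of the likelihood ratio is an
explicit product. The final limit is taken in an elementary expression, after all
integration has been done, so there is no regularity condition to check.

The tools are not new. The use of two parameter values to avoid regularity conditions
is due to Hammersley \cite{hammersley} and to Chapman and Robbins \cite{CR}, and it is
well known that the Cram\'er--Rao bound arises as a limiting case; see
\cite[Section~2.1]{DS}. The second moment of a Gaussian likelihood ratio is also
standard. The closest use of it that we know is by Jung, Schmutzhard, Hlawatsch and Hero
\cite{jung}, who obtain variance bounds for a family of commuting covariance matrices by
differentiating an associated reproducing kernel. Our contribution is to combine these
tools into a direct proof of~\eqref{main} for arbitrary~$W$. None of the cited results
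is assumed.

Section~\ref{setting} fixes the notation. Section~\ref{proof} contains the whole proof
of~\eqref{main}, followed by its consequences for dense graphs. Biased estimators are
treated in Section~\ref{biased}, and the network effects model in Section~\ref{effects}.

\section{The setting}\label{setting}

As in \cite{BR}, the parameter~$\rho$ ranges over the open interval $|\rho|<1/r(W)$,
with $r(W)$ the spectral radius. On this interval $K_\rho$ is invertible, and $Z_\rho$
is continuous in~$\rho$. The proof of~\eqref{main} uses nothing else about~$W$, and
nothing about~$X$.

We hold $\beta$ and $\sigma^2>0$ at their true values, which are arbitrary, and write
\begin{equation}\label{model}
   M_\rho\colon\quad \by \ =\ X\beta+K_\rho^{-1}\bnu .
\end{equation}
Moments under~$M_\rho$ carry the subscript~$\rho$. An estimator is any measurable
function $T=T(\by)$, and it is {\it unbiased\/} if $\ex_\rho T=\rho$ for all~$\rho$.
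This includes every estimator that is unbiased when $\beta$ and~$\sigma^2$ are unknown.

We write $|x|$ for the Euclidean norm of a vector, $\|M\|:=(\Tr\{MM\TT\})^{1/2}$ for the
Frobenius norm of a matrix, and $\phi_v$ for the $\mathcal N(0,v)$ density.

\section{The limit to precision, from two values of $\rho$}\label{proof}

Take two parameter values $\rho_0$ and $\rho=\rho_0+t$, and put
$\bx:=\sigma^{-1}K_{\rho_0}(\by-X\beta)$. Under~$M_{\rho_0}$, the vector~$\bx$ is standard
normal. Under~$M_\rho$, because $K_{\rho_0}=K_\rho+tW$, it equals
$\sigma^{-1}(I+tZ_\rho)\bnu$, and so it is centred normal with covariance matrix $I+B$,
where
\begin{equation}\label{B-def}
   B \ :=\ t(Z_\rho+Z_\rho\TT)+t^2Z_\rho Z_\rho\TT .
\end{equation}
Suppose that $\|B\|<1$, as is true for all small~$t$. The eigenvalues $b_1,\ldots,b_n$
of the symmetric matrix~$B$ then satisfy $\sum_i b_i^2=\|B\|^2<1$.

In an orthonormal eigenbasis of~$B$, the coordinates $u_1,\ldots,u_n$ of~$\bx$ are
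independent under both models, with variances~$1$ under~$M_{\rho_0}$ and $1+b_i$
under~$M_\rho$. They are an invertible affine function of the data, so the likelihood
ratio of $M_\rho$ to~$M_{\rho_0}$ is $L=\prod_i\phi_{1+b_i}(u_i)/\phi_1(u_i)$.
Now, for $|b|<1$,
\begin{equation}\label{integral}
   \int\frac{\phi_{1+b}(u)^2}{\phi_1(u)}\,du
   \ =\ \frac1{(1+b)\sqrt{2\pi}}\int\exp\Bigl\{-\frac{1-b}{1+b}\,\frac{u^2}2\Bigr\}\,du
   \ =\ \frac1{\sqrt{1-b^2}}\,.
\end{equation}
Multiplying over the coordinates, and using $\prod_i(1-b_i^2)\ge1-\sum_ib_i^2$, we get
\begin{equation}\label{L2}
   \ex_{\rho_0}L^2 \ =\ \prod_{i=1}^n(1-b_i^2)^{-1/2} \ \le\ (1-\|B\|^2)^{-1/2}.
\end{equation}

Let $T$ be unbiased, with $\var_{\rho_0}T<\infty$. Since $\ex_{\rho_0}L=1$, we have
$t=\ex_\rho T-\ex_{\rho_0}T=\cov_{\rho_0}(T,L)$. Cauchy--Schwarz and~\eqref{L2} thus give
\begin{equation}\label{two-point}
   t^2 \ \le\ \bigl\{(1-\|B\|^2)^{-1/2}-1\bigr\}\,\var_{\rho_0}T .
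\end{equation}
Divide by~$t^2$ and let $t\to0$. The term in braces is $\frac12\|B\|^2+O(\|B\|^4)$, and
$B/t\to Z_{\rho_0}+Z_{\rho_0}\TT$ by~\eqref{B-def}. Hence
\[
   1 \ \le\ \tfrac12\|Z_{\rho_0}+Z_{\rho_0}\TT\|^2\,\var_{\rho_0}T
     \ =\ \Tr\{Z_{\rho_0}^2+Z_{\rho_0}Z_{\rho_0}\TT\}\,\var_{\rho_0}T .
\]
An infinite variance satisfies any lower bound, so we have proved the following.

\bigskip\noindent{\bf Theorem (Barbour and Reinert).}
{\it For any $X$, $W$, $\beta$ and $\sigma^2>0$, and any $|\rho_0|<1/r(W)$, every
unbiased estimator~$T$ of~$\rho$ in the network disturbance model satisfies
\[
   \var_{\rho_0}T \ \ge\ \gamma_{\rho_0}^2
   \ =\ \frac1{\Tr\{Z_{\rho_0}^2+Z_{\rho_0}Z_{\rho_0}\TT\}}\,,
\]
where $1/0$ is read as~$\infty$.}

\paragraph{Dense graphs, with $\rho_0=0$.}
By the triangle inequality,
\begin{equation}\label{gamma-norm}
   \gamma_\rho^{-2} \ =\ \tfrac12\|Z_\rho+Z_\rho\TT\|^2 \ \le\ 2\|Z_\rho\|^2 ,
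\end{equation}
and in particular $\gamma_0^2\ge1/(2\|W\|^2)$. Suppose that the graph has adjacency
matrix~$A$ and minimum degree $d\ge1$, and that $W_{ij}=A_{ij}/\deg(i)$. Then
$\|W\|^2=\sum_i1/\deg(i)$, and so $\gamma_0^2\ge d/(2n)$, with equality for regular graphs.

\paragraph{Dense graphs, with general $\rho_0$.}
Suppose that, for some $C\ge1$,
\begin{equation}\label{dense}
   0\le W_{ij}\le C/n \quad\mbox{for all }i,j,
   \qquad\mbox{and}\qquad \sum_{j=1}^nW_{ij}\le1\quad\mbox{for all }i.
\end{equation}
For the weights just considered, this holds with $C=n/d$. Under~\eqref{dense}, we have
$r(W)\le1$, and each row of~$W$ has norm at most $\sqrt{C/n}$. For $|\rho|<1$, let $z$
be the largest norm of a row of~$Z_\rho$. Reading the identity $Z_\rho=W+\rho WZ_\rho$
row by row gives $z\le\sqrt{C/n}+|\rho|z$. Thus
\begin{equation}\label{Z-bound}
   \|Z_\rho\| \ \le\ z\sqrt n \ \le\ \frac{\sqrt C}{1-|\rho|}\,,
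\end{equation}
which, with~\eqref{gamma-norm}, yields

\medskip\noindent{\bf Conclusion 1:} under~\eqref{dense}, for every~$n$ and every
$|\rho_0|<1$, any unbiased estimator~$T$ has
\[
   \var_{\rho_0}T \ \ge\ \gamma_{\rho_0}^2 \ \ge\ \frac{(1-|\rho_0|)^2}{2C}\,.
\]

\medskip\noindent
The corresponding estimates of~$\gamma_{\rho_0}$ in \cite[Section~3]{BR} are written
without the factor~$2$. It does not affect their message, but it is needed: a $d$-regular
graph with $W=A/d$ and $C=n/d$ has $\gamma_0^2=1/(2C)$.

\section{Biased estimation}\label{biased}

A constant estimator is perfect at one value of~$\rho$, so no positive bound at a single
value can hold for all estimators. However, \eqref{L2} also shows that no estimator can
be accurate at two nearby values. The argument is of the kind used by Brown and
Low~\cite{BL}.

Assume~\eqref{dense}, fix $|\rho|<1$, and take
\begin{equation}\label{t-choice}
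   t \ :=\ \frac{1-|\rho|}{3\sqrt C}\,, \qquad \rho_0 \ :=\ \rho-t \ \in\ (-1,1).
\end{equation}
Then $t\|Z_\rho\|\le\frac13$ by~\eqref{Z-bound}, and so
$\|B\|\le\frac23+\frac19=\frac79$. Hence, from~\eqref{L2},
$\ex_{\rho_0}L^2\le9/\sqrt{32}<(4/3)^2$. Let $T$ be any estimator whose root mean square
error is at most $R<\infty$ under both $M_{\rho_0}$ and~$M_\rho$. By Cauchy--Schwarz,
\[
   t \ =\ \ex_{\rho_0}\{(T-\rho_0)L\}-\ex_\rho\{T-\rho\} \ \le\ \tfrac43R+R .
\]
Thus $R\ge3t/7$, and we have

\medskip\noindent{\bf Conclusion 2:} under~\eqref{dense}, with $|\rho|<1$ and $\rho_0$ as
in~\eqref{t-choice}, every estimator~$T$ satisfies
\[
   \max\bigl\{\ex_{\rho_0}(T-\rho_0)^2,\ \ex_\rho(T-\rho)^2\bigr\}
   \ \ge\ \frac{(1-|\rho|)^2}{49\,C}\,.
\]

\medskip\noindent
In particular, along a sequence of networks satisfying~\eqref{dense} with a fixed~$C$,
no sequence of estimators is consistent at both values. If one were, its truncation to
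$[-1,1]$ would converge in mean square at both.

\section{The network effects model}\label{effects}

In the {\it network effects model}, \eqref{model} is replaced by
$K_\rho\by=X\beta+\bnu$. Put $\bx:=\sigma^{-1}(K_{\rho_0}\by-X\beta)$, which is again
standard normal at~$\rho_0$. At $\rho=\rho_0+t$, we have
$K_{\rho_0}\by=(I+tZ_\rho)(X\beta+\bnu)$. Thus $\bx$ has covariance matrix $I+B$ as
before, but its mean is now $\mu:=t\sigma^{-1}Z_\rho X\beta$. Completing the square
extends~\eqref{integral} to
\[
   \int\frac{\phi_{1+b}(u-a)^2}{\phi_1(u)}\,du
   \ =\ \frac{e^{a^2/(1-b)}}{\sqrt{1-b^2}}\,,\qquad |b|<1 .
\]
Multiplying over an orthonormal eigenbasis of~$B$, and using $|b_i|\le\|B\|$, we find
that, as $t\to0$,
\begin{eqnarray*}
   \ex_{\rho_0}L^2 &\le& (1-\|B\|^2)^{-1/2}\exp\Bigl\{\frac{|\mu|^2}{1-\|B\|}\Bigr\}\\
   &=& 1+t^2\bigl\{\gamma_{\rho_0}^{-2}+\sigma^{-2}|Z_{\rho_0}X\beta|^2\bigr\}+o(t^2).
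\end{eqnarray*}
An unbiased~$T$ with finite variance satisfies
$t^2\le(\ex_{\rho_0}L^2-1)\var_{\rho_0}T$, as in~\eqref{two-point}. Dividing by~$t^2$ and
letting $t\to0$ recovers the bound of \cite[Section~6]{BR}.

\medskip\noindent{\bf Conclusion 3:} in the network effects model, any unbiased
estimator~$T$ of~$\rho$ has
\[
   \var_{\rho_0}T \ \ge\
   \frac1{\Tr\{Z_{\rho_0}^2+Z_{\rho_0}Z_{\rho_0}\TT\}+\sigma^{-2}|Z_{\rho_0}X\beta|^2}\,.
\]

\section{Conclusion}

In suitable coordinates, moving the correlation parameter from $\rho_0$ to $\rho_0+t$
does no more than change the variances of $n$ independent normal variables from $1$ to
$1+b_i$. The trace in the bound of Barbour and Reinert is the limit of
$\frac12t^{-2}\sum_ib_i^2$, and the bound follows from~\eqref{L2} by Cauchy--Schwarz.
In dense networks, $\sum_ib_i^2$ can be kept below a constant less than~$1$ with a
step~$t$ that does not shrink as $n$ grows. This is why enlarging such a network cannot
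make the estimation of~$\rho$ precise, whether or not bias is allowed.

\end{document}
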